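# Enclosing Balls Are Easier than Minimum Enclosing Balls in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

The ball vector machine replaces the minimum enclosing ball (MEB) problem by the enclosing ball (EB) problem, in which the radius is supplied in advance. We ask whether this makes the problem provably easier, and show that it does when the data can be read only once. With memory subexponential in the dimension, the best one-pass approximation ratio for the MEB is $2/\sqrt e\approx1.2131$. Given the radius, one pass of the core vector machine with a new output step achieves $1.16$. We then give an algorithm whose ratio approaches the best possible for the EB problem, together with a matching lower bound. This optimal ratio is the limit of an explicit sequence of semidefinite programs, and lies between $1.082$ and $1.159$. Finally, we determine the optimal ratio when arbitrary short advice accompanies the radius. It is $1.0785\ldots$, and is given by the root of an elementary equation.

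## 1. Introduction

Many kernel methods can be trained by finding the minimum enclosing ball (MEB) of the data in a feature space. The core vector machine (CVM) does so by growing a small core-set (Tsang et al., 2005; Bădoiu & Clarkson, 2003). Building on Panigrahy (2004), Tsang et al. (2007) proposed to fix the radius beforehand and look only for a center. This enclosing ball (EB) problem leads to their ball vector machine (BVM), whose updates have a closed form.

However, a simpler algorithm does not imply an easier problem. When the data can be revisited, a search over the radius reduces the MEB problem to the EB problem. When the data are read only once, several radii can still be tried in parallel, but the resulting centers can no longer be checked against the data. Here the two problems might really differ.

The one-pass MEB problem has been studied extensively, and has been used to train SVMs (Rai et al., 2009). Zarrabi-Zadeh and Chan (2006) obtained the ratio $3/2$. Agarwal and Sharathkumar (2015) improved it by keeping a sequence of growing balls, and proved a lower bound of $(1+\sqrt2)/2$. Chan and Pathak (2014) sharpened the upper bound to $1.22$. Recently, Giliberti et al. (2026) showed that the optimal ratio is $2/\sqrt e$. Their lower bound rests on the difficulty of estimating the radius, and so does not apply when the radius is given. To our knowledge, no ratio below $2/\sqrt e$ has been shown for the EB problem.

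In this paper, we determine how much the radius helps. We also consider algorithms that may return a short list of centers or, equivalently, receive short advice about the data. Table 1 shows that the three problems have three different optimal ratios.

*Table 1.* Optimal one-pass ratios in $\mathbb R^d$ with $2^{o(d)}$ memory.

| given in advance | optimal ratio | source |
|---|---|---|
| nothing | $2/\sqrt e=1.2130\ldots$ | Giliberti et al. (2026) |
| the radius | $\alpha_{\rm EB}\in(1.082,\,1.1583)$ | Propositions 2, 3, 5 |
| the radius and $o(d)$ bits of advice | $\alpha_{\rm list}=1.0785\ldots$ | Propositions 2, 3, 4 |

We borrow the sequence of balls from Agarwal and Sharathkumar (2015). Integration over levels, extremal chains with orthogonal increments, and the hiding of points in successive stages of a stream all appear in Giliberti et al. (2026). The new difficulty is that a known radius lets each stored point restrict where the discarded points can be. We describe these restrictions exactly, and construct a summary that captures all of them.

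Section 2 sets up the model. The algorithms and the lower bound are developed in Section 3. Section 4 evaluates the two constants, and Section 5 discusses what remains open.

## 2. Enclosing Balls in One Pass

Let $B(c,r)$ be the closed ball with center $c$ and radius $r$, and let $R(S)$ be the radius of $\mathrm{MEB}(S)$.

**Definition 1.** *(One-pass EB) An algorithm receives $r\ge R(S)$ and then reads the points of $S\subset\mathbb R^d$ once, in arbitrary order. It has ratio $\alpha$ if it outputs $y$ with $S\subseteq B(y,\alpha r)$. A list algorithm outputs several points, at least one of which must have this property.*

In the algorithms we scale so that $r=1$, and take $0<\epsilon\le1/2$.

We need three standard facts. For a subspace $V$ with orthogonal projection $P$, let $R_V(S)$ be the least radius of an enclosing ball centered in $V$. For $S=\{z_1,\dots,z_m\}$, the minimax theorem gives

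$$R_V(S)^2=\max_w\min_{y\in V}\sum_t w_t\|z_t-y\|^2=\max_w\Big(\sum_t w_t\|z_t\|^2-\|P\bar z\|^2\Big),\tag{1}$$

where $w$ ranges over probability vectors and $\bar z=\sum_t w_tz_t$. In particular, $R(S)^2$ is the largest variance $\mathrm{Var}_w(z)=\sum_t w_t\|z_t-\bar z\|^2$. The radius of a bounded infinite set is the supremum over its finite subsets.

Next, if $\mathrm{MEB}(K)=B(x,\sqrt\tau)$, averaging with the optimal weights gives

$$\tau+\|c-x\|^2\le\max_{z\in K}\|c-z\|^2\quad\text{for all }c.\tag{2}$$

Finally, as in Maurey's sampling argument, the mean $\hat z$ of $j$ independent samples from $w$ satisfies

$$\mathbb E\|P\hat z\|^2=\|P\bar z\|^2+\mathrm{Var}_w(Pz)/j.\tag{3}$$

Thus the sample has expected variance $(1-1/j)\mathrm{Var}_w(z)$.

## 3. Using the Radius

Section 3.1 obtains a ratio below $2/\sqrt e$ from the CVM. Section 3.2 defines the two optimal constants, Section 3.3 approaches them, and Section 3.4 shows that they cannot be improved. Advice and kernels are discussed in Section 3.5.

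### 3.1. One Pass of the CVM

Algorithm 1 uses the radius in its output step. A discarded point must fit into a unit ball together with the final core-set, so locations that fail this test need not be covered.

> **Algorithm 1** One-pass CVM with a given radius.
>
> 1: Initialize $K$ with the first point. Throughout, $B(x,\rho)=\mathrm{MEB}(K)$.
>
> 2: Add each arriving point to $K$ if it lies outside $B(x,\rho+\epsilon)$.
>
> 3: Let $Q$ be the union of all the balls $B(x,\rho+\epsilon)$ that occurred. Output the center of the MEB of
> $$U=\{z\in Q: R(K\cup\{z\})\le1\}.\tag{4}$$

Step 3 is a convex problem whose size depends only on $|K|$. To see this, pad the space with two unused coordinates, which affects none of our bounds. By symmetry, the center lies in $\operatorname{span}K$. The largest squared distance from a point of this span to $U$ is the maximum of $|K|$ semidefinite programs. Their variables are the inner products involving $z$ and a center $c$ with $K\cup\{z\}\subseteq B(c,1)$.

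#### 3.1.1. An Integral Inequality

Call two piecewise continuous functions $\lambda,\mu\ge0$ on $[0,\ell]$ *admissible* if $\int(\lambda+\mu)=1$ and $\nu:=\lambda+\mu-1>0$. Then $\int\nu=1-\ell$. Define

$$M(s)=\int_0^s\mu,\qquad \Delta(s)=\int_0^s\mu\,(2M+\mu+2\lambda-2).$$

In double integrals, a prime denotes evaluation at the second variable.

**Lemma 1.** *Let $\lambda,\mu$ be admissible.*

*(a) For bounded measurable vector functions $z(s),x(s)$, with $\bar x=\int\mu x$, and any vector $y$,*

$$\int\nu\|z-y\|^2\le\int\nu\lambda\|z\|^2+\int\nu\mu\|z-x\|^2+\int\mu(1-\lambda)\|x\|^2-\|\bar x\|^2+\|y-\bar x\|^2 .$$

*Equality holds if $\nu z=\mu x-y$.*

*(b) Let $u\ge0$ be bounded and nonincreasing, and let $\sigma_\theta$ be the length of $\{s:u(s)>\theta\}$. Then*

$$\iint\mu\mu'\min(u,u')-\int\mu(1-\lambda-\nu)u=\int_0^\infty\Delta(\sigma_\theta)\,d\theta .$$

*Proof.* In (a), the right side minus the left side expands to $\int\|\nu z-\mu x+y\|^2$. In (b), if $u$ is the indicator of $[0,\sigma]$, the left side is $M(\sigma)^2-\int_0^\sigma\mu(2-2\lambda-\mu)=\Delta(\sigma)$. Integrating over the level sets gives the general case. □

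To apply the lemma to finite sequences with weights $w_t$, we cut $[0,\ell]$ into consecutive intervals of $\nu$-mass $w_t\int\nu$ and regard the sequences as step functions. The left side of (a) is then $(\int\nu)\sum_tw_t\|z_t-y\|^2$.

#### 3.1.2. Approximation Ratio

**Lemma 2.** *Let $K_1\subseteq\dots\subseteq K_m\subseteq K$ be nonempty finite sets with $\mathrm{MEB}(K_t)=B(x_t,\sqrt{\tau_t})$. Suppose that $\|z_t-x_t\|^2\le\tau_t+\eta$ and $R(K\cup\{z_t\})\le1$ for every $t$. Then*

$$R(\{z_1,\dots,z_m\})^2\le\frac{15625}{11648}+\frac{125}{112}\,\eta .$$

*Proof.* Fix weights $w$ and pass to step functions. Take $\ell=\frac{25}{32}$ and

$$(\lambda,\mu,\nu)=\begin{cases}(\frac12-s,\ 1,\ \frac12-s),& s\le\frac38,\\[2pt](0,\ \frac54,\ \frac14),& s>\frac38.\end{cases}$$

This is admissible, as $\int\lambda=\frac{15}{128}$ and $\int\mu=\frac{113}{128}$. The factor $2M+\mu+2\lambda-2$ vanishes up to $\frac38$ and equals $2M-\frac34\ge0$ afterwards, so $\Delta\ge0$. Split the interval into $I=[0,\frac{19}{40}]$ and $J=(\frac{19}{40},\ell]$. Direct integration gives

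$$\int\nu=\tfrac{112}{512},\quad\int\nu\lambda=\tfrac{21}{512},\quad\int_I\nu\mu=\tfrac{76}{512},\quad\int_J\nu\mu=\tfrac{49}{512},\quad\int_I\mu=\tfrac12,\quad\int_J\mu=\tfrac{196}{512}.$$

Place the origin at the average of $x$ over $J$, so that $\bar x=\int_I\mu x$. Let $\bar\tau$ and $v$ be the averages of $\tau$ and $\|x\|^2$ over $J$.

If $K\subseteq B(c,1)$, averaging (2) over $J$ gives $\|c\|^2\le1-\bar\tau-v$. Each $z_t$ is within distance 1 of such a $c$. Hence

$$\|z_t\|\le L:=1+\sqrt{1-\bar\tau-v},\qquad\text{where }\ \bar\tau+v=2L-L^2 .$$

By (2) again, $\|x(s)-x(s')\|^2\le\tau(s')-\tau(s)$ for $s\le s'$. Put $u=\bar\tau-v-\tau$ on $I$ and $u=0$ on $J$. Averaging over $s'\in J$ shows that $\|x\|^2\le u$ on $I$. Thus $u$ is nonnegative and nonincreasing, and $\|x-x'\|^2\le|u-u'|$ on $I\times I$. Since $\int_I\mu=\frac12$ and $\lambda\le\frac12$,

$$\begin{aligned}\int_I\mu(1-\lambda)\|x\|^2-\|\bar x\|^2&=\int_I\mu(\tfrac12-\lambda)\|x\|^2+\tfrac12\iint_{I\times I}\mu\mu'\|x-x'\|^2\\&\le\int_I\mu(\tfrac12-\lambda)u+\tfrac12\iint_{I\times I}\mu\mu'|u-u'|\\&=\int\mu(1-\lambda)u-\iint\mu\mu'\min(u,u')\ \le\ \int_I\nu\mu u .\end{aligned}$$

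The last step is Lemma 1(b). Now Lemma 1(a) with $y=\bar x$, multiplied by 512, yields

$$\begin{aligned}112\,\mathrm{Var}_w(z)&\le21L^2+76(\bar\tau-v)+49\bar\tau+196v+125\eta\\&\le21L^2+125(2L-L^2)+125\eta\ \le\ \tfrac{125^2}{104}+125\eta .\end{aligned}$$

Maximizing over $w$ completes the proof. □

**Proposition 1.** *Algorithm 1 stores at most $1+4/\epsilon^2$ points and has ratio at most $1.1583+2\epsilon$.*

*Proof.* Suppose that an insertion changes $B(x,\rho)$ to $B(x',\rho')$, and let $D=\sqrt{\rho'^2-\rho^2}$. Then $\rho'-\rho\le D$, and $\|x'-x\|\le D$ by (2). The inserted point $z$ satisfies $\rho+\epsilon<\|z-x\|\le\rho+2D$. So the squared radius, which never exceeds 1, grows by more than $\epsilon^2/4$. This bounds $|K|$.

Clearly $S\subseteq U$. Every finite subset of $U$, ordered by the balls containing its points, satisfies Lemma 2 with $\eta=3\epsilon$. The ratio follows from $15625/11648<1.1583^2$. □

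This separates the EB problem from the MEB problem. The guarantee remains below $(2/\sqrt e)R(S)$ even if $r$ overestimates $R(S)$ by 4%.

### 3.2. Flags

The following configurations describe exactly what a one-pass algorithm can be forced to overlook.

**Definition 2.** *(Flag) A flag of length $m$ consists of closed subspaces $V_1\subseteq\dots\subseteq V_m$ of a Hilbert space, with projections $P_t$, and points $z_t,c_t$ such that, for all $s$ and $t$,*

$$\|z_t-c_t\|\le1,\qquad\|c_s\|^2+\|z_t\|^2-2\langle c_s,P_tz_t\rangle\le1.\tag{5}$$

*Let $\alpha_{\rm EB}$ be the supremum of $R(\{z_1,\dots,z_m\})$ over all flags. Let $\alpha_{\rm list}$ be the supremum of $R_{V_m}(\{z_1,\dots,z_m\})$ over all flags with $c_1=\dots=c_m$.*

Here $V_t$ represents the directions revealed by stage $t$ of a stream. A *decoy* for $z_t$ keeps the component $P_tz_t$ and turns the remainder into a fresh orthogonal direction. The second condition in (5) can be written as $\|c_s-P_tz_t\|^2+\|z_t-P_tz_t\|^2\le1$. Thus (5) says that $B(c_s,1)$ contains $z_s$ and all the decoys. It also shows that both suprema are finite.

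Only the components of the points in the $m+1$ orthogonal *layers* $V_1,\ V_2\ominus V_1,\ \dots,\ V_m^\perp$ matter. Restricting to the span of these components makes any flag finite-dimensional.

### 3.3. An Algorithm with the Optimal Ratio

The idea is to discard a point only when some stored points, on average, already act as a decoy for it. Place the origin at the first point, so that $S\subseteq B(0,2)$, and let $m=\lceil1/\epsilon\rceil$.

We maintain a tree with at most $m$ levels. Each node holds a subspace $W$ of dimension less than $m$. It partitions $B(0,2)$ into $\epsilon^{-O(m)}$ *cells* by a grid on $(P_Wz,\|z\|^2)$, so that points in the same cell satisfy

$$\|P_W(z-z')\|\le\epsilon,\qquad\big|\|z\|^2-\|z'\|^2\big|\le\epsilon.\tag{6}$$

Write $z^\perp=z-P_Wz$. A cell may hold a *prototype* $p\in W^\perp$, and initially holds none. A point $z$ is *quiet* at the node if its cell has a prototype and

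$$\langle z^\perp-p,\,p\rangle\ge-\epsilon^2.\tag{7}$$

Prototypes are updated by a fixed-step version of the minimum-norm iteration of Gilbert (1966). As in the BVM, the updates need no numerical solver.

> **Algorithm 2** One-pass EB with the optimal ratio.
>
> 1: Start with an empty sequence $K$ and a root with $W=\{0\}$.
>
> 2: Discard each arriving $z$ that is quiet at every node. Otherwise, append $z$ to $K$ and repeat Step 3 until $z$ is quiet at every node.
>
> 3: Take the oldest node where $z$ is not quiet. If the cell of $z$ has no prototype, set $p=z^\perp$. Otherwise, set $p\leftarrow p+\frac{\epsilon^2}{16}(z^\perp-p)$. Unless the node is on level $m$, give it a new child with subspace $W+\mathbb Rp$.
>
> 4: Let $Q$ be the set of points of $B(0,2)$ that are quiet at every node of the tree built from some prefix of $K$. Output the center of $\mathrm{MEB}(U)$, with $U$ as in (4). In the list version, output an $\epsilon$-net of $B(0,2)\cap\operatorname{span}K$.

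The tree is determined by $K$, and $S\subseteq U\subseteq Q$. Membership in $U$ is a semialgebraic condition on $\|z\|$ and the projection of $z$ onto $\operatorname{span}K$. So Step 4 can be carried out to any accuracy from the Gram matrix of $K$.

**Proposition 2.** *Algorithm 2 stores $\exp(O(\epsilon^{-2}\log\frac1\epsilon))$ points and has ratio $\alpha_{\rm EB}+O(\epsilon)$. Its list version has ratio $\alpha_{\rm list}+O(\epsilon)$, with a list whose length is bounded in terms of $\epsilon$ alone.*

*Proof.* A prototype is a convex combination of the vectors $k^\perp$ for stored points $k$ in its cell, so $\|p\|\le2$. When (7) fails, the update decreases $\|p\|^2$ by at least $\epsilon^4/8-\epsilon^4/16$. Each cell is therefore updated at most $1+64/\epsilon^4$ times. Each node has $\epsilon^{-O(m)}$ updates and children, and the whole tree has $\epsilon^{-O(m^2)}$ updates. This bounds $|K|$.

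Next, take any $m$ points $z_1,\dots,z_m\in U$, with centers $c_t$ such that $K\cup\{z_t\}\subseteq B(c_t,1)$. Order the points by the prefixes of $K$ that place them in $Q$. We show that they nearly form a flag.

Walk down the tree from the root. Suppose that the node reached on level $t$, with subspace $W_t$, exists in the tree associated with $z_t$. Let $p_t$ be the prototype of the cell of $z_t$ at that time, and put $W_{t+1}=W_t+\mathbb Rp_t$. If $t<m$, move to the child created together with $p_t$. Nodes are never deleted, so this child exists in the tree associated with $z_{t+1}$.

If $\|p_t\|\le\epsilon$, let $A_t=P_{W_t}$. Otherwise, let $\hat p=p_t/\|p_t\|$. Then (7) gives $\langle z_t,\hat p\rangle\ge\|p_t\|-\epsilon>0$, and we let

$$A_t=P_{W_t}+\min\Big(1,\frac{\|p_t\|}{\langle z_t,\hat p\rangle}\Big)\,\hat p\hat p^{\top}.$$

In both cases $\|A_tz_t-P_{W_t}z_t-p_t\|\le\epsilon$ and $P_{W_t}\preceq A_t\preceq P_{W_{t+1}}$. Writing $P$ for the projection onto $\operatorname{span}K$, we have

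$$0\preceq A_1\preceq\dots\preceq A_m\preceq P.\tag{8}$$

Write $p_t=\sum_j\pi_jk_j^\perp$ as a convex combination over stored points in the cell of $z_t$. By (6), $\|A_tz_t-\sum_j\pi_jk_j\|\le2\epsilon$. Also $\|c_s\|\le1$, because $0\in K$. Hence, for every $s$,

$$\|c_s\|^2+\|z_t\|^2-2\langle c_s,A_tz_t\rangle\le\sum_j\pi_j\|c_s-k_j\|^2+5\epsilon\le1+5\epsilon.\tag{9}$$

Naimark's dilation turns the $A_t$ into projections. By (8), the map

$$\iota x=\big(A_1^{1/2}x,\ (A_2-A_1)^{1/2}x,\ \dots,\ (A_m-A_{m-1})^{1/2}x,\ (\mathrm{Id}-A_m)^{1/2}x\big)$$

is a linear isometry. The projection $P_t$ onto the first $t$ blocks satisfies $\langle\iota c,P_t\iota z\rangle=\langle c,A_tz\rangle$. By (9), the points $\iota z_t$ and $\iota c_t$, divided by $\sqrt{1+5\epsilon}$, form a flag.

Consequently, any $m$ points of $U$ have variance at most $(1+5\epsilon)\alpha_{\rm EB}^2$. Applying (3) to finitely supported distributions on $U$ gives $(1-\epsilon)R(U)^2\le(1+5\epsilon)\alpha_{\rm EB}^2$, as required.

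For the list version, take the $m$ points from $S$, so that the $c_t$ can be chosen equal. Let $\hat z$ be the mean of these points. By (8), and by (1) applied to the flag,

$$\frac1m\sum_t\|z_t\|^2-\|P\hat z\|^2\le\frac1m\sum_t\|\iota z_t\|^2-\|P_m\iota\hat z\|^2\le(1+5\epsilon)\alpha_{\rm list}^2 .$$

Every distribution on $S$ has variance at most 1. So (1) and (3) give $R_{\operatorname{span}K}(S)^2\le(1+5\epsilon)\alpha_{\rm list}^2+\epsilon$. The corresponding center lies in $B(0,2)$, and hence within $\epsilon$ of the net. □

### 3.4. A Matching Lower Bound

We now count memory in bits and allow arbitrary randomized algorithms. For comparison, after rounding the input to a grid of mesh $\epsilon/\sqrt d$, both algorithms above keep $O_\epsilon(d\log d)$ bits besides the first point.

**Proposition 3.** *(a) For every $\alpha<\alpha_{\rm EB}$ there is $\gamma>0$ such that, for all large $d$, no one-pass algorithm with $2^{\gamma d}$ bits has ratio $\alpha$ with probability at least $1-\gamma$ on every input.*

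*(b) For every $\alpha<\alpha_{\rm list}$ there is $\gamma>0$ such that any one-pass algorithm with $2^{\gamma d}$ bits and lists of length $2^{\gamma d}$ has, on some input, probability $o(1)$ of achieving ratio $\alpha$.*

*Proof.* Fix a flag in $\mathbb R^k$ whose value exceeds $\alpha$, with a common center in case (b). Let $w$ be optimal in (1). Choose coordinates so that $V_t$ is spanned by the first $k_t$ basis vectors. Let $\eta>0$ be small and $n=\lceil e^{\eta^2d/8}\rceil$. Constants in $O(\eta)$ depend only on the flag.

*The streams.* Draw $g_1,\dots,g_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and let $\Phi z=\sum_jz^{(j)}g_j$. The stream has $m$ blocks. Block $t$ consists of $n$ decoys

$$\sum_{j\le k_t}z_t^{(j)}g_j+\sum_{j>k_t}z_t^{(j)}g_j',$$

each with its own fresh tuple $(g'_j)_{j>k_t}$ of random sign vectors. To *plant* block $t$, replace the tuple at a uniformly random position by $(g_j)_{j>k_t}$. The point there becomes $\Phi z_t$. Let $\mathcal D_T$ be the distribution in which the blocks in $T\subseteq\{1,\dots,m\}$ are planted.

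By Hoeffding's inequality, with probability $1-o(1)$ every two independently drawn sign vectors have inner product at most $\eta$ in absolute value. On this event, $\Phi$ preserves squared norms up to a factor $1\pm k\eta$. Moreover, the squared distance from $\Phi c_s$ to a decoy in block $t$ is the second expression in (5), up to $O(\eta)$. So there is a fixed $r=1+O(\eta)$ for which $B(\Phi c_s,r)$ contains $\Phi z_s$ and all the decoys. We give this $r$ to the algorithm. With probability $1-o(1)$, it is a valid radius under each $\mathcal D_{\{t\}}$, and in case (b) also under $\mathcal D_{\{1,\dots,m\}}$.

*Planting goes unnoticed.* Suppose that the algorithm has $b$ bits. We claim that the laws of $(\Phi,\text{output})$ under $\mathcal D_T$ and $\mathcal D_\emptyset$ are within total variation distance $m\sqrt{b/n}$.

It suffices to compare $T$ with $T\setminus\{t\}$, where $t=\min T$. Condition on the algorithm's random bits, on $g_1,\dots,g_{k_t}$, and on the earlier blocks. The tuple $G=(g_j)_{j>k_t}$ is still uniform. In both experiments, the tuples $G_1,\dots,G_n$ of block $t$ are independent and uniform, and they determine the memory state $X$ after the block. By independence, the mutual informations satisfy $\sum_iI(X;G_i)\le H(X)\le b$.

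With planting, $(X,G)$ is distributed as $(X,G_i)$ for a uniformly random $i$. Without planting, $X$ and $G$ are independent with the same marginals. Pinsker's inequality and concavity bound the distance between these laws by $\sqrt{b/n}$. The later blocks are generated from $\Phi$ and fresh randomness in the same way in both experiments, so the distance cannot grow. This proves the claim. For $b\le2^{\gamma d}$ and small $\gamma$, the distance is $o(1)$.

*Part (a).* Take also $\gamma\le1/(2m)$, and suppose that the algorithm is as stated. Under $\mathcal D_{\{t\}}$, its output $y$ satisfies $\|y-\Phi z_t\|\le\alpha r$ except with probability $\gamma+o(1)$. By the claim, the same holds under $\mathcal D_\emptyset$. So under $\mathcal D_\emptyset$, with probability at least $\frac12-o(1)$, the ball $B(y,\alpha r)$ contains every $\Phi z_t$. But with probability $1-o(1)$ these points have variance at least $\mathrm{Var}_w(z)-O(\eta)$, which exceeds $\alpha^2r^2$ for small $\eta$. This is a contradiction.

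*Part (b).* Under $\mathcal D_\emptyset$, the list is independent of the $g_j$ with $j>k_m$. For small $\gamma$, Hoeffding's inequality shows that, with probability $1-o(1)$, $|\langle y,g_j\rangle|\le\eta\|y\|$ for all these $j$ and all listed $y$. Then every listed $y$ satisfies

$$\begin{aligned}\sum_tw_t\|\Phi z_t-y\|^2&\ge\sum_tw_t\|z_t\|^2-O(\eta)-2\big(\|P_m\bar z\|+O(\eta)\big)\|y\|+\|y\|^2\\&\ge R_{V_m}(\{z_t\})^2-O(\eta)\ >\ \alpha^2r^2\end{aligned}$$

for small $\eta$. By the claim, this also holds with probability $1-o(1)$ under $\mathcal D_{\{1,\dots,m\}}$. There the stream contains every $\Phi z_t$, so the whole list fails. □

### 3.5. Linking Lists with Advice and Kernels

The radius is one kind of advance information. Suppose that the algorithm also receives an advice string, which may depend on the whole stream. Running one copy for each possible string produces a list. By Proposition 3(b), $o(d)$ bits of advice and $2^{o(d)}$ bits of memory therefore cannot achieve a ratio below $\alpha_{\rm list}$. Conversely, the index of a good entry in the list of Algorithm 2 is advice of length $O_\epsilon(1)$ that achieves $\alpha_{\rm list}+O(\epsilon)$.

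Both algorithms access the data only through inner products, so they can be run in a kernel feature space. Their guarantees are relative to $r$ and concern the radius rather than the margin. In particular, they add nothing when $r$ is the common norm of the feature vectors, as in the BVM's default setting, since the origin is then already a valid center. The lower bound is for general Euclidean data, and not for any particular kernel.

## 4. Evaluating the Optimal Ratios

### 4.1. The Ratio for Lists

Choose $q\in(1,\sqrt2)$ such that

$$(2-q^2)T^2-2qT+1=0,\qquad\text{where }T=q\,e^{(1+q^2)/2}.\tag{10}$$

A root exists because the left side is positive at $q=1$ and negative at $q=\sqrt2$. Numerically, $q^2\approx1.4773$ and $T\approx4.1944$.

**Proposition 4.** $\displaystyle\alpha_{\rm list}=\frac{2q\sqrt{1+T^2}}{2qT+1-q^2}=1.0785\ldots$

*Proof.* Put $\beta=(1-q^2)/(2q)<0$ and $h=1/(T+\beta)>0$. The claim is that $\alpha_{\rm list}^2=h^2(1+T^2)$.

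*The weights.* Let $s_1=(1+q^2)/4$, $\ell=s_1+\frac14$ and $p(s)=\min(qe^{2s},T)$, so that $p$ reaches $T$ at $s_1$. Take

$$\lambda=h(T-p),\qquad\mu=h(p+1/p),\qquad\nu=h(1/p-\beta)>0.$$

On $[0,s_1]$ we have $ds=dp/(2p)$, which gives

$$M=h\big(\beta+\tfrac12(p-1/p)\big).\tag{11}$$

Hence $2M+\mu+2\lambda=2$ and $\Delta=0$ on this interval. With $\mu_0=h(T+1/T)$, it follows that $M(s_1)=1-\mu_0/2$, and that $\Delta(s)=\mu_0^2(s-s_1)^2$ for $s\ge s_1$. By (10),

$$\Lambda:=\int\lambda=\tfrac h4\big((q^2-1)T+2q\big)=\mu_0/4 .$$

Since $\int\mu=1-\mu_0/4$, the pair is admissible. Moreover, $\Delta\ge0$ and $\Delta(\ell)=\Lambda^2$. Let $C=\int\nu(\lambda+\mu)\big/\int\nu$.

*Upper bound.* Take a flag with common center $c$, and any weights $w$. Let $x_t=P_tc$, and then move the origin to $c$, so that the $V_t$ become affine subspaces. With $u_t=\|x_t\|^2$, the sequence $u_t$ is nonincreasing and

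$$\|z_t\|\le1,\qquad\|z_t-x_t\|^2\le1-u_t,\qquad\langle x_s,x_t\rangle=\min(u_s,u_t).$$

The first two relations are exactly (5), and the third holds because the subspaces are nested. The point $y=\bar x+\Lambda x_m$ is a convex combination of the $x_t$, so it lies in $V_m$. The two parts of Lemma 1 give

$$\int\nu\|z-y\|^2\le\int\nu(\lambda+\mu)-\int_0^\infty\Delta(\sigma_\theta)\,d\theta+\Lambda^2u_m\le\int\nu(\lambda+\mu),\tag{12}$$

because $\sigma_\theta=\ell$ for $\theta<u_m$. By (1), $\alpha_{\rm list}^2\le C$.

*Lower bound.* Work in $L^2[0,1]$ with center $c=0$. For $s\in[0,\ell]$, let

$$u=\frac1{1+p^2},\qquad x=\mathbf 1_{[0,u]},\qquad V(s)=\{f:f=1\text{ on }[0,u(s)]\}.$$

These affine subspaces increase with $s$, and $x(s)$ is the projection of $c$ onto $V(s)$. They all contain the constant function 1, which serves as the origin in Definition 2. Set

$$y=\bar x+\Lambda x(\ell),\qquad z=(\mu x-y)/\nu .$$

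The function $y$ equals 1 on $[0,u(\ell)]$, equals $M(s)$ at $u(s)$ for $s<s_1$, and vanishes beyond $u(0)$. Integrating (11) and its square against $|du|=2p\,dp/(1+p^2)^2$ gives

$$\langle y,x\rangle=\frac{h(\beta+p)}{1+p^2},\qquad\|y\|^2=\frac1{1+T^2}+h^2\Big[\frac{\ln p}2-\frac{(\beta+p)^2}{1+p^2}\Big]_{p=q}^{p=T}=h^2(1+\beta^2).$$

Substituting into the definition of $z$, we find for every $s$ that

$$\|z\|=1,\qquad\langle z,x\rangle=u,\qquad\langle z,y\rangle=h\beta .$$

Thus $\|z-x\|^2=1-u$, and every finite set of values of $s$ gives a flag with a common center. Also,

$$\|z-y\|^2=(1-h\beta)^2+h^2=h^2(1+T^2).$$

Now $\int\nu(z-y)=\bar x-y=-\Lambda x(\ell)$ is orthogonal to all differences of points of $V(\ell)$. So $y$ minimizes $\int\nu\|z-f\|^2$ over $f\in V(\ell)$. Every such $f$ is therefore at distance at least $h\sqrt{1+T^2}$ from some $z(s)$. As $z$ is continuous, fine grids containing $\ell$ show that $\alpha_{\rm list}^2\ge h^2(1+T^2)$.

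Finally, both inequalities in (12) are equalities for this family, with $u(\ell)$ in place of $u_m$. Indeed, $\nu z=\mu x-y$, the constraints are tight, and $\sigma_\theta\le s_1$ whenever $\theta\ge u(\ell)$. Hence $C=h^2(1+T^2)$, and the two bounds agree. □

### 4.2. The Ratio for a Single Center

Let $v_m$ be the supremum, over flags of length $m$, of the variance of $z_1,\dots,z_m$ under uniform weights. Both this variance and the constraints (5), with the first one squared, are linear in the Gram matrices of the points in the layers. Thus $v_m$ is the value of a semidefinite program with $m+1$ matrices of order $2m$ and $m^2+m$ linear constraints.

**Proposition 5.** *For every $m\ge2$,*

$$v_m\le\alpha_{\rm EB}^2\le\frac m{m-1}\,v_m .$$

*Moreover, $1.082<\alpha_{\rm EB}<1.1583$. In particular, $\alpha_{\rm list}<\alpha_{\rm EB}<2/\sqrt e$.*

*Proof.* The first inequality follows from (1). Sampling $m$ indices of any flag with replacement, and sorting them, gives a flag of length $m$. So (3) gives the second inequality.

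For the numerical upper bound, take a flag and adjoin a unit vector $\omega$ orthogonal to its space. Let

$$K_t=\{P_sz_s\pm\|z_s-P_sz_s\|\,\omega: s\le t\}.$$

By symmetry, the center of $\mathrm{MEB}(K_t)$ lies in $V_t$. Every point of $V_t$ is as far from $z_t$ as from the two points with $s=t$, so $z_t\in\mathrm{MEB}(K_t)$. By (5), $K_m\cup\{z_t\}\subseteq B(c_t,1)$. Lemma 2 now applies with $K=K_m$ and $\eta=0$.

For the lower bound, let $V_1=\{0\}$, let $V_2$ be the first axis of $V_3=\mathbb R^2$, and take

$$z_1=(-0.624,-0.265),\quad z_2=(0.666,\,0.836),\quad z_3=(1.146,-1.062),$$
$$c_1=c_3=(0.358,-0.449),\quad c_2=(0.716,-0.161).$$

Table 2 verifies (5). With weights $(0.3,0.3,0.4)$, the variance exceeds $1.1709>1.082^2$. □

*Table 2.* The constraints (5) for the planar flag, rounded up.

| | squared distance from $c_s$ to $z_s$ | second expression, $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
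| $s=1$ | 0.9982 | 0.7894 | 0.9954 | 0.9968 |
| $s=2$ | 0.9966 | 0.9982 | 0.7274 | 0.9968 |
| $s=3$ | 0.9968 | 0.7894 | 0.9954 | 0.9968 |

## 5. Conclusion

Fixing the radius was proposed as a way to simplify an implementation. We have shown that it also changes what can be achieved in one pass. The optimal ratio drops from $2/\sqrt e$ to $\alpha_{\rm EB}<1.1583$, and further short advice lowers it to exactly $\alpha_{\rm list}=1.0785\ldots$. A single deterministic summary approaches both ratios, and the number of points it stores is independent of the dimension and of the length of the stream.

Three points remain open. We have no closed form for $\alpha_{\rm EB}$: Proposition 5 determines it to any accuracy, but we have not solved the programs numerically. Algorithm 2 stores a number of points exponential in a power of $1/\epsilon$, and we do not know whether polynomially many suffice. Lastly, Proposition 3(a) requires a small constant failure probability, so algorithms that may fail one time in three could have an optimal ratio between $\alpha_{\rm list}$ and $\alpha_{\rm EB}$.
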